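# Completeness and Cut Restriction for Hybrid XPath with Data: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Areces, Cassano, Dutto and Fervari introduced a sequent calculus $\mathbf G$ for the data-aware modal logic $\mathrm{HXPath_D}$. They proved it complete by simulating a Hilbert system, and stated a cut elimination theorem. We give a short, self-contained proof of completeness for the unmodified calculus and the whole language. The proof uses only cuts on expressions $@_i\langle\alpha\rangle j$, where $\alpha$ is a path of a comparison in the consequent. We show that these cuts cannot all be removed, so the cut elimination theorem is false as stated. Our argument does prove cut elimination once one rule of $\mathbf G$ is replaced.

## 1 Introduction

The logic $\mathrm{HXPath_D}$ extends basic hybrid logic with operators that compare the data found at the ends of two paths. Areces and Fervari [4] axiomatized it, using a Henkin construction for completeness. Areces, Cassano and Fervari [3] gave a complete and terminating tableau calculus, whose rules take paths apart one step at a time.

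The sequent calculus $\mathbf G$ appears in [1], with full details in [2]. Its completeness is obtained there from [4], by inverting the rules of $\mathbf G$, developing a stock of derived rules, and simulating some twenty axiom schemas and four inference rules. A separate double induction addresses cut elimination.

We replace both arguments with one countermodel construction, consisting of three short lemmas. For the calculus displayed in [2], we obtain the following.

- **Completeness holds, in a stronger form.** Every valid sequent has a proof in $\mathbf G$ without weakening or (Nom), in which all cuts are *path cuts* (Thm. 12).
- **Cut elimination fails as stated.** The valid sequent $\vdash @_i\langle\epsilon=_{\mathsf c}\epsilon\rangle$ has no cut-free proof in $\mathbf G$ (Prop. 14).
- **Cut elimination can be recovered.** It holds for all sequents if the right rule for comparisons is replaced. It holds in $\mathbf G$ itself if every comparison under an $@$ is between single modalities (Thm. 15).

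The method is classical. Saturating an unprovable sequent goes back to Hintikka [7] and Schütte [8], and Takano [9] uses it to restrict cuts in modal calculi. Models built from nominals are standard in hybrid logic [5, 6], and are used for $\mathrm{HXPath_D}$ in [3, 4], the closest earlier completeness proofs.

Two choices keep the present proof short. Saturation is carried out once for all rules, with no case analysis. Moreover, the truth lemma counts comparison symbols before length, so it needs no cases for the path constructors. We use no earlier completeness theorem, and no derived or inverted rule.

**Outline.** Secs. 2 and 3 fix the logic and the calculus. Secs. 4 and 5 prove soundness and completeness. Secs. 6 and 7 draw the consequences for invertibility and cut elimination.

## 2 Hybrid XPath with Data

Fix pairwise disjoint sets $\mathsf{Prop}$, $\mathsf{Nom}$, $\mathsf{Mod}$ and $\mathsf{Cmp}$. The first two are countably infinite and the last two are finite. We use $p$ for propositions, $i,j,k,l$ for nominals, $\mathsf a,\mathsf b$ for modalities, and $\mathsf c$ for members of $\mathsf{Cmp}$.

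**Definition 1.** *Path expressions* and *node expressions* are generated by

$$\alpha,\beta ::= \mathsf a \mid i{:} \mid \varphi? \mid \alpha\beta$$

$$\varphi,\psi ::= p \mid i \mid \bot \mid \varphi\to\psi \mid @_i\varphi \mid \langle\mathsf a\rangle\varphi \mid \langle\alpha\blacktriangle\beta\rangle,$$

where $\blacktriangle$ is a *comparison symbol*, $=_{\mathsf c}$ or $\neq_{\mathsf c}$. We put $\neg\varphi:=\varphi\to\bot$, $\top:=\neg\bot$, $\varphi\wedge\psi:=\neg(\varphi\to\neg\psi)$ and $\epsilon:=\top?$. Diamonds over the other paths are abbreviations:

$$\langle j{:}\rangle\varphi:=@_j\varphi,\qquad \langle\psi?\rangle\varphi:=\psi\wedge\varphi,\qquad \langle\alpha\beta\rangle\varphi:=\langle\alpha\rangle\langle\beta\rangle\varphi .$$

**Definition 2.** A *model* $\mathfrak M$ consists of a non-empty set $N$, binary relations $R_{\mathsf a}$ and equivalence relations $\approx_{\mathsf c}$ on $N$, and maps $g:\mathsf{Nom}\to N$ and $V:\mathsf{Prop}\to 2^N$. Each path $\alpha$ denotes a relation $R_\alpha$, where

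$$R_{i:}=N\times\{g(i)\},\qquad R_{\varphi?}=\{(n,n): \mathfrak M,n\Vdash\varphi\},$$

and $R_{\alpha\beta}$ is $R_\alpha$ followed by $R_\beta$. Satisfaction is classical for $\bot$ and $\to$, and:

- $\mathfrak M,n\Vdash p$ iff $n\in V(p)$;
- $\mathfrak M,n\Vdash i$ iff $n=g(i)$;
- $\mathfrak M,n\Vdash @_i\varphi$ iff $\mathfrak M,g(i)\Vdash\varphi$;
- $\mathfrak M,n\Vdash\langle\mathsf a\rangle\varphi$ iff $\mathfrak M,n'\Vdash\varphi$ for some $n'$ with $nR_{\mathsf a}n'$;
- $\mathfrak M,n\Vdash\langle\alpha=_{\mathsf c}\beta\rangle$ iff $n'\approx_{\mathsf c}n''$ for some $n',n''$ with $nR_\alpha n'$ and $nR_\beta n''$;
- $\mathfrak M,n\Vdash\langle\alpha\neq_{\mathsf c}\beta\rangle$ iff $n'\not\approx_{\mathsf c}n''$ for some $n',n''$ with $nR_\alpha n'$ and $nR_\beta n''$.

Satisfaction of $@_i\varphi$ and of $\langle i{:}\blacktriangle j{:}\rangle$ does not depend on the node, so we simply call these expressions *true* or *false* in $\mathfrak M$.

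**Proposition 3.** *In every model, $@_i\langle\alpha\rangle j$ is true iff $g(i)R_\alpha g(j)$. Hence $@_i\langle\alpha\blacktriangle\beta\rangle$ is true whenever, for some $j$ and $k$, the three expressions*

$$@_i\langle\alpha\rangle j,\qquad @_i\langle\beta\rangle k,\qquad \langle j{:}\blacktriangle k{:}\rangle \tag{1}$$

*are true. The converse holds if $g$ is onto.*

*Proof.* By induction on $\alpha$, the abbreviations in Def. 1 make $\langle\alpha\rangle\varphi$ hold at $n$ iff $\varphi$ holds at some $R_\alpha$-successor of $n$. Taking $\varphi=j$ gives the first claim. The others follow from the last two clauses of Def. 2. ∎

## 3 A Sequent Calculus for $\mathrm{HXPath_D}$

**Definition 4.** A *sequent* $\Gamma\vdash\Delta$ consists of two finite sets, the *antecedent* and the *consequent*, of expressions of the form $@_i\varphi$ or $\langle i{:}\blacktriangle j{:}\rangle$. Commas denote unions. Union and inclusion of sequents, and of pairs of sets in general, are taken componentwise. A model *refutes* $\Gamma\vdash\Delta$ if it makes all of $\Gamma$ true and all of $\Delta$ false. A sequent is *valid* if no model refutes it.

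We display rules without their contexts. Filling in the schematic letters in a row of Fig. 1 or Fig. 2 gives a *pattern*, with a conclusion $C$ and premisses $P_1,\dots,P_m$, where $m\geq0$. Adding a sequent $S$ as *context* gives the *instance* with conclusion $C\cup S$ and premisses $P_1\cup S,\dots,P_m\cup S$. As sequents are made of sets, $S$ may overlap with $C$. Nominals marked *fresh* must be distinct and must not occur in $C\cup S$. In both figures, $\theta$ stands for $@_i\langle\alpha\blacktriangle\beta\rangle$.

| Rule | Conclusion | Premisses | Condition |
|---|---|---|---|
| (Ax) | $\chi\vdash\chi$ | none | $\chi$ is $@_ip$, $@_ij$ or $\langle i{:}=_{\mathsf c}j{:}\rangle$ |
| (⊥) | $@_i\bot\vdash$ | none | |
| (→L) | $@_i(\varphi\to\psi)\vdash$ | $(\vdash @_i\varphi)$ and $(@_i\psi\vdash)$ | |
| (→R) | $\vdash @_i(\varphi\to\psi)$ | $@_i\varphi\vdash @_i\psi$ | |
| (@T) | $\vdash$ | $@_ii\vdash$ | |
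| (@5) | $@_ij,@_ik\vdash$ | $@_jk,@_ij,@_ik\vdash$ | |
| (Nom) | $\vdash$ | $@_ij\vdash$ | $j$ fresh |
| (S₁) | $@_ij,@_i\varphi\vdash$ | $@_j\varphi,@_ij,@_i\varphi\vdash$ | $\varphi$ is $p$, $\bot$ or $\langle\mathsf a\rangle k$ |
| (S₂) | $@_jk,@_i\langle\mathsf a\rangle j\vdash$ | $@_i\langle\mathsf a\rangle k,@_jk,@_i\langle\mathsf a\rangle j\vdash$ | |
| (S₃) | $@_ij,\langle i{:}=_{\mathsf c}k{:}\rangle\vdash$ | $\langle j{:}=_{\mathsf c}k{:}\rangle,@_ij,\langle i{:}=_{\mathsf c}k{:}\rangle\vdash$ | |
| (@L) | $@_j@_i\varphi\vdash$ | $@_i\varphi\vdash$ | |
| (@R) | $\vdash @_j@_i\varphi$ | $\vdash @_i\varphi$ | |
| (⟨a⟩L) | $@_i\langle\mathsf a\rangle\varphi\vdash$ | $@_i\langle\mathsf a\rangle j,@_j\varphi\vdash$ | $j$ fresh |
| (⟨a⟩R) | $@_i\langle\mathsf a\rangle j\vdash @_i\langle\mathsf a\rangle\varphi$ | $@_i\langle\mathsf a\rangle j\vdash @_i\langle\mathsf a\rangle\varphi,@_j\varphi$ | |
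| (⟨▲⟩L) | $\theta\vdash$ | $@_i\langle\alpha\rangle j,@_i\langle\beta\rangle k,\langle j{:}\blacktriangle k{:}\rangle\vdash$ | $j,k$ fresh |
| (⟨▲⟩R) | $@_i\langle\alpha\rangle j,@_i\langle\beta\rangle k\vdash\theta$ | $@_i\langle\alpha\rangle j,@_i\langle\beta\rangle k\vdash\theta,\langle j{:}\blacktriangle k{:}\rangle$ | |
| (EqT) | $\vdash$ | $\langle i{:}=_{\mathsf c}i{:}\rangle\vdash$ | |
| (Eq5) | $\langle i{:}=_{\mathsf c}j{:}\rangle,\langle i{:}=_{\mathsf c}k{:}\rangle\vdash$ | $\langle j{:}=_{\mathsf c}k{:}\rangle,\langle i{:}=_{\mathsf c}j{:}\rangle,\langle i{:}=_{\mathsf c}k{:}\rangle\vdash$ | |
| (NEqL) | $\langle i{:}\neq_{\mathsf c}j{:}\rangle\vdash$ | $\vdash\langle i{:}=_{\mathsf c}j{:}\rangle$ | |
| (NEqR) | $\vdash\langle i{:}\neq_{\mathsf c}j{:}\rangle$ | $\langle i{:}=_{\mathsf c}j{:}\rangle\vdash$ | |

*Figure 1: The non-structural rules of $\mathbf G$.*

**Definition 5** ([2])**.** The calculus $\mathbf G$ has the rules of Fig. 1 and the *structural rules*

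$$\frac{\Gamma\vdash\Delta,\chi\qquad\chi,\Gamma'\vdash\Delta'}{\Gamma,\Gamma'\vdash\Delta,\Delta'}\,(\mathrm{Cut})\qquad \frac{\Gamma\vdash\Delta}{\chi,\Gamma\vdash\Delta}\,(\mathrm{WL})\qquad \frac{\Gamma\vdash\Delta}{\Gamma\vdash\Delta,\chi}\,(\mathrm{WR}).$$

A *proof* is a finite tree of rule instances whose leaves are instances of (Ax) or (⊥).

| Rule | Conclusion | Premisses | Condition |
|---|---|---|---|
| (PCut) | $\vdash\theta$ | $(\vdash\theta,@_i\langle\gamma\rangle j)$ and $(@_i\langle\gamma\rangle j\vdash\theta)$ | $\gamma\in\{\alpha,\beta\}\setminus\mathsf{Mod}$ |
| (⟨▲⟩R′) | $\vdash\theta$ | $(\vdash\theta,@_i\langle\alpha\rangle j)$, $(\vdash\theta,@_i\langle\beta\rangle k)$ and $(\vdash\theta,\langle j{:}\blacktriangle k{:}\rangle)$ | |

*Figure 2: Path cut, and an alternative right rule for comparisons.*

**Definition 6.** The calculus $\mathbf G_{\mathrm p}$ consists of (PCut) and the rules of Fig. 1 other than (Nom). The calculus $\mathbf G'$ is $\mathbf G$ with (⟨▲⟩R) replaced by (⟨▲⟩R′).

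An instance of (PCut), called a *path cut*, is an instance of (Cut) with $\Gamma=\Gamma'$ and $\Delta=\Delta'$. Thus every proof in $\mathbf G_{\mathrm p}$ is already a proof in $\mathbf G$.

## 4 Soundness

**Theorem 7 (Soundness).** *A sequent provable in $\mathbf G$ or in $\mathbf G'$ is valid.*

*Proof.* No model refutes an instance of (Ax) or (⊥). For the other rules, it suffices to turn a model refuting the conclusion into one refuting some premiss.

For (Nom), reset $g(j)$ to $g(i)$. For (⟨a⟩L) and (⟨▲⟩L), let the fresh nominals name the nodes that witness the true diamond or comparison, and use Prop. 3. These changes do not affect any expression in the conclusion.

In all other cases the same model works. For (⟨▲⟩R) and (⟨▲⟩R′), the falsity of $\theta$ makes one of the expressions in (1) false. In (⟨▲⟩R) this must be the third, since the first two are in the antecedent. The rules (@T), (@5), (S₁)–(S₃), (EqT) and (Eq5) add a consequence of the antecedent, by the laws of identity and of equivalence relations. The remaining rules of Fig. 1 restate clauses of Def. 2. For (Cut), the cut expression is either false or true, and weakening is immediate. ∎

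## 5 Completeness

We extend an unprovable sequent to a saturated pair, read a model off that pair, and check that the model refutes the sequent.

**Definition 8.** Let $\mathbf K$ be a set of rules from Figs. 1 and 2. Let $A$ and $B$ be possibly infinite sets of expressions of the forms allowed in sequents. The pair $(A,B)$ is *$\mathbf K$-saturated* if, whenever it includes the conclusion of a pattern of $\mathbf K$, it also includes one of the premisses, for some choice of the fresh nominals.

In particular, a $\mathbf K$-saturated pair never includes the conclusion of a pattern of $\mathbf K$ that has no premisses.

**Lemma 9 (Saturation).** *Every sequent that is unprovable in $\mathbf K$ is included in a $\mathbf K$-saturated pair.*

*Proof.* There are countably many patterns of $\mathbf K$. List them so that each occurs infinitely often. Starting from the given sequent $S_0$, we define unprovable sequents $S_0\subseteq S_1\subseteq\cdots$.

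Let the $n$-th pattern have conclusion $C$ and premisses $P_1,\dots,P_m$. If $C\not\subseteq S_n$, put $S_{n+1}=S_n$. Otherwise, choose the fresh nominals of the pattern, if any, outside the finite sequent $S_n$. Taking $S_n$ as context gives an instance with conclusion $S_n$ and premisses $P_r\cup S_n$. Since $S_n$ is unprovable, this instance has an unprovable premiss. Let $S_{n+1}$ be such a premiss.

Put $(A,B)=\bigcup_n S_n$. If the conclusion of a pattern is included in $(A,B)$, then it is included in $S_n$ for all large $n$. The pattern is treated at one of those stages, and one of its premisses is then added. ∎

An *atom* is an expression of the form $@_ij$, $@_ip$, $@_i\langle\mathsf a\rangle j$ or $\langle i{:}=_{\mathsf c}j{:}\rangle$.

**Lemma 10 (Model).** *Let $(A,B)$ be saturated for (@T), (@5), (S₁)–(S₃), (EqT) and (Eq5). There is a model, with $g$ onto, in which an atom is true iff it belongs to $A$.*

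*Proof.* Write $i\sim j$ for $@_ij\in A$, and $i\,E_{\mathsf c}\,j$ for $\langle i{:}=_{\mathsf c}j{:}\rangle\in A$. By (@T), (@5), (EqT) and (Eq5), these relations on $\mathsf{Nom}$ are reflexive and Euclidean, so they are equivalence relations. If $i\sim j$, then (S₃) applied to $@_ij$ and $\langle i{:}=_{\mathsf c}i{:}\rangle$ gives $j\,E_{\mathsf c}\,i$. Hence ${\sim}\subseteq E_{\mathsf c}$.

Let $N=\mathsf{Nom}/{\sim}$, let $g(i)$ be the class $[i]$, and set

$$[i]\in V(p)\iff @_ip\in A,\qquad [i]R_{\mathsf a}[j]\iff @_i\langle\mathsf a\rangle j\in A,\qquad [i]\approx_{\mathsf c}[j]\iff i\,E_{\mathsf c}\,j.$$

These clauses do not depend on representatives: the first by (S₁), the second by (S₁) and (S₂), and the third because $E_{\mathsf c}$ is an equivalence relation containing $\sim$. Finally, $@_ij$ is true iff $[i]=[j]$, that is, iff $@_ij\in A$. ∎

The *rank* of a node expression, with all abbreviations unfolded, is the pair

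$$(\text{number of occurrences of comparison symbols},\ \text{length}).$$

Ranks are well-ordered lexicographically, and proper subexpressions have smaller rank. Unfolding $\langle\alpha\rangle j$ copies each test of $\alpha$ once and introduces no comparison symbol. Therefore $\langle\alpha\rangle j$ and $\langle\beta\rangle k$ have smaller rank than $\langle\alpha\blacktriangle\beta\rangle$.

**Lemma 11 (Truth).** *Let $(A,B)$ be $\mathbf G_{\mathrm p}$-saturated. In the model of Lemma 10, every member of $A$ is true and every member of $B$ is false.*

*Proof.* We treat $\langle i{:}\blacktriangle j{:}\rangle$ directly. We treat $@_i\varphi$ by induction on the rank of $\varphi$, for all $i$ at once.

**Base Case.** Let $\chi$ be $@_ip$, $@_ij$ or $\langle i{:}=_{\mathsf c}j{:}\rangle$. If $\chi\in A$, it is true by Lemma 10. If $\chi\in B$, then $\chi\notin A$ by (Ax), so it is false by Lemma 10.

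If $\langle i{:}\neq_{\mathsf c}j{:}\rangle$ is in $A$ or in $B$, then (NEqL) or (NEqR) puts $\langle i{:}=_{\mathsf c}j{:}\rangle$ in the other set. The claim follows, since the two expressions have opposite truth values. Finally, $@_i\bot$ is false, and it is not in $A$ by (⊥).

**Inductive Step.** There are four cases.

*Case $@_i(\varphi\to\psi)$.* If it is in $A$, then (→L) gives $@_i\varphi\in B$ or $@_i\psi\in A$, so it is true by the inductive hypothesis (IH). If it is in $B$, then (→R) gives $@_i\varphi\in A$ and $@_i\psi\in B$, so it is false by the IH.

*Case $@_i@_j\varphi$.* By (@L) or (@R), the equivalent expression $@_j\varphi$ lies in the same set, and the IH applies.

*Case $@_i\langle\mathsf a\rangle\varphi$.* If it is in $A$, then (⟨a⟩L) gives a $j$ with $@_i\langle\mathsf a\rangle j,\ @_j\varphi\in A$. These are true by Lemma 10 and the IH respectively, so $@_i\langle\mathsf a\rangle\varphi$ is true.

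If it is in $B$, take any $[j]$ with $[i]R_{\mathsf a}[j]$. Then $@_i\langle\mathsf a\rangle j\in A$, so (⟨a⟩R) gives $@_j\varphi\in B$. By the IH, $\varphi$ fails at $[j]$. Thus $@_i\langle\mathsf a\rangle\varphi$ is false.

*Case $\theta=@_i\langle\alpha\blacktriangle\beta\rangle$.* If $\theta\in A$, then (⟨▲⟩L) puts the three expressions (1) in $A$, for some $j$ and $k$. They are true by the IH and the base case, so $\theta$ is true by Prop. 3.

Now let $\theta\in B$, and suppose that $\theta$ is true. Since $g$ is onto, Prop. 3 gives $j$ and $k$ for which the three expressions (1) are true. By the IH and the base case,

$$\text{none of }\ @_i\langle\alpha\rangle j,\quad @_i\langle\beta\rangle k,\quad \langle j{:}\blacktriangle k{:}\rangle\ \text{ belongs to } B. \tag{2}$$

If $\alpha\in\mathsf{Mod}$, then $@_i\langle\alpha\rangle j$ is a true atom, so it is in $A$. Otherwise (PCut) puts it in $A$ or in $B$, and by (2) it is again in $A$. In the same way, $@_i\langle\beta\rangle k\in A$. Then (⟨▲⟩R) gives $\langle j{:}\blacktriangle k{:}\rangle\in B$, contradicting (2). ∎

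**Theorem 12 (Completeness).** *Every valid sequent has a proof in $\mathbf G$. The proof can be chosen so that it does not use (Nom), (WL) or (WR), and all its cuts are path cuts.*

*Proof.* A sequent that is unprovable in $\mathbf G_{\mathrm p}$ is included in a $\mathbf G_{\mathrm p}$-saturated pair by Lemma 9. By Lemma 11, some model refutes it. ∎

## 6 Invertibility

In [2], invertibility is a tool for proving completeness. Here it is a consequence.

**Theorem 13.** *For each instance of a non-structural rule of $\mathbf G$, every premiss can be derived in $\mathbf G$ from the conclusion.*

*Proof.* If the premiss includes the conclusion, use weakening. This leaves (→L), (→R), (@L), (@R), (⟨a⟩L), (⟨▲⟩L), (NEqL) and (NEqR). Let $\Pi\vdash\Sigma$ be a premiss of a pattern of one of these rules, and let $\Gamma\vdash\Delta$ be the context.

If the conclusion of the pattern is $\chi\vdash$, then $\Pi\vdash\Sigma,\chi$ is valid by Def. 2 and Prop. 3. It is provable by Thm. 12, and a cut with $\chi,\Gamma\vdash\Delta$ gives $\Pi,\Gamma\vdash\Sigma,\Delta$. If the conclusion is $\vdash\chi$, argue in the same way with the valid sequent $\chi,\Pi\vdash\Sigma$. ∎

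## 7 Cut Elimination

The cut elimination theorem of [1, 2] asserts that every sequent provable in $\mathbf G$ has a cut-free proof in $\mathbf G$. We first show that this is false.

**Proposition 14.** *Let $\Gamma$ be a finite set of atoms, and let $\theta=@_i\langle\alpha\blacktriangle\beta\rangle$ with $\alpha\notin\mathsf{Mod}$. Then $\Gamma\vdash\theta$ has no cut-free proof in $\mathbf G$. In particular, the sequents*

$$\vdash @_i\langle\epsilon=_{\mathsf c}\epsilon\rangle\qquad\text{and}\qquad @_i\langle\mathsf a\rangle i\vdash @_i\langle\mathsf{aa}=_{\mathsf c}\mathsf{aa}\rangle$$

*are provable in $\mathbf G$, but not without (Cut).*

*Proof.* Call a sequent *blocked* if its antecedent consists of atoms and its consequent is a subset of $\{\theta\}$. A blocked sequent is not an instance of (Ax) or (⊥). Nor is it a conclusion of (⟨▲⟩R): that would require some $@_i\langle\alpha\rangle j$ in the antecedent, and this expression is not an atom when $\alpha\notin\mathsf{Mod}$.

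Apart from (Cut), the only rules that can have a blocked conclusion are therefore (@T), (@5), (Nom), (S₁)–(S₃), (⟨a⟩L), (EqT), (Eq5), (WL) and (WR). Read upwards from a blocked sequent, each of them adds nothing to the consequent and only atoms to the antecedent. For instance, (⟨a⟩L) acts on some $@_j\langle\mathsf a\rangle k$ and adds $@_j\langle\mathsf a\rangle l$ and $@_lk$. Every leaf of a cut-free proof of $\Gamma\vdash\theta$ would thus be blocked, which is impossible.

The two displayed sequents are valid because $\approx_{\mathsf c}$ is reflexive, so they are provable by Thm. 12. ∎

*Remark.* The reduction in [2] considers a cut on an expression $@_i\langle\alpha\rangle j$ used by (⟨▲⟩R) only for $\alpha\in\mathsf{Mod}$. For other paths, the cut cannot simply be moved above (⟨▲⟩R), because that rule needs the cut expression in its conclusion. The proof of $\vdash @_i\langle\epsilon=_{\mathsf c}\epsilon\rangle$ in [2] contains such a cut, inside the inverse of the left rule for conjunction.

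We now give the forms of the theorem that do hold. Call a sequent *flat* if every comparison occurring inside a member $@_i\varphi$ has the form $\langle\mathsf a\blacktriangle\mathsf b\rangle$ with $\mathsf a,\mathsf b\in\mathsf{Mod}$. Members $\langle i{:}\blacktriangle j{:}\rangle$ are allowed. Every sequent of basic hybrid logic is flat.

**Theorem 15.**

1. *Every sequent provable in $\mathbf G$ has a proof in $\mathbf G$ whose only cuts are path cuts.*
2. *Every flat sequent provable in $\mathbf G$ has a cut-free proof in $\mathbf G$.*
3. *The calculi $\mathbf G$ and $\mathbf G'$ prove the same sequents, and each of these has a cut-free proof in $\mathbf G'$.*

*In all three cases, (Nom), (WL) and (WR) can also be avoided.*

*Proof.* Item 1 follows from Thms. 7 and 12.

For item 2, take a proof in $\mathbf G_{\mathrm p}$, which exists by the same theorems. Each rule of Fig. 1 passes flatness from its conclusion to its premisses, and no path cut has a flat conclusion. Hence the proof contains no cut.

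For item 3, let $\mathbf K$ be $\mathbf G'$ without (Nom) and the structural rules. The proof of Lemma 11 uses (PCut) and (⟨▲⟩R) only to contradict (2). In a $\mathbf K$-saturated pair with $\theta\in B$, the rule (⟨▲⟩R′) contradicts (2) at once. So Lemma 11 holds for $\mathbf K$-saturated pairs, and by Lemma 9 every valid sequent is provable in $\mathbf K$. Together with Thms. 7 and 12, this shows that $\mathbf G$, $\mathbf G'$ and $\mathbf K$ each prove exactly the valid sequents. ∎

## 8 Final Comments

Lemmas 9–11 yield the completeness theorem of [1, 2] at full strength, together with the restricted and repaired forms of cut elimination in Thm. 15. By Prop. 14, some restriction or repair is unavoidable.

Our argument is semantic. The proofs promised by Thm. 15 can be found by exhaustive search, but we give no procedure that rewrites a proof step by step, and no bound on the size of the result.
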